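# Lipschitzian Stability of Variational Systems along Interpolation Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how metric regularity and Lipschitzian stability depend on the spaces in which a problem is posed. The mappings considered act between two Banach couples and are Lipschitz continuous in both endpoint norms. Their domains are $K$-closed sets, such as the sets of functions defined by arbitrary closed pointwise constraints. We prove that metric regularity in one real interpolation space yields solutions that satisfy regularity estimates in all neighboring spaces simultaneously. The width of this neighborhood is at least of the order of the reciprocal regularity modulus, and this order is optimal. Global regularity is therefore an open property of the interpolation parameter and does not depend on the second index. This is a nonlinear, set-valued counterpart of the theorems of Shneiberg and Zafran. For canonically perturbed generalized equations in Lebesgue spaces, with such Lipschitzian bases and closed pointwise fields, the exact global Lipschitzian bound is continuous in the exponent. If the measure is finite, the local Lipschitz-like property passes to slightly larger exponents. No monotonicity, convexity, uniqueness, normal compactness, or Asplund property is assumed.

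**Key words:** Coderivatives, Generalized equations, Lipschitzian stability and metric regularity, Real interpolation, Variational analysis

## 1. Introduction

This paper concerns the dependence of stability properties of variational systems on the underlying spaces. Our model is the *generalized equation*

$$v\in f(x,y)+Q(x,y) \tag{1.1}$$

with a single-valued *base* $f$, a set-valued *field* $Q$, a parameter $x$, and a canonical perturbation $v$. Its *solution map* is

$$S(x,v):=\{y\mid v\in f(x,y)+Q(x,y)\}. \tag{1.2}$$

Mordukhovich [13] developed a coderivative analysis of such systems in infinite dimensions. He obtained conditions for the Lipschitz-like property of solution maps, formulas for exact bounds, and an extension of the radius theorem of [4]; see [5] for later progress on the latter. All these results refer to spaces fixed in advance. An infinite-dimensional system, however, usually acts on a whole scale of spaces. Stability can be verified in a convenient one, such as $L^2$, while the application often needs a stronger norm. The radius theorem tells how far the *mapping* can be changed before regularity is lost. We ask how far the *spaces* can be changed.

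For linear operators, Shneiberg's theorem [16] states that invertibility is an open property along a complex interpolation scale. Versions for the real method, for surjections, and for Fredholm properties can be found in [21, 10, 11, 1]. Lipschitz continuity of nonlinear mappings is known to interpolate [18]. The nonlinear extrapolation results known to us all use additional structure. The estimates of Meyers type [12] in [6, 7] rest on strong monotonicity, and those in [9] on coercivity. Related results on sequence spaces assume smoothness and monotonicity [17], or second-order sufficiency and linear independence of constraints [15]. Linearization is not directly available in general, since even a Lipschitz isomorphism of a Hilbert space may have a nonsurjective Gâteaux derivative [8].

We show that *metric regularity extrapolates by itself*. Let $\Phi$ be Lipschitz continuous with constant $L$ at both endpoints of two Banach couples, and let its domain be $K$-closed (Definition 2.1). Suppose that $\Phi$ is metrically regular with modulus $\kappa\ge1/L$ in the real interpolation spaces with indices $(\theta,q)$. Then one solution of the perturbed equation satisfies regularity estimates for all indices $(\eta,\tilde q)$ with

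$$|\eta-\theta|\le \frac1{CL\kappa},\qquad 1\le\tilde q\le\infty .$$

The main difficulty is that a nonlinear problem permits neither superposition nor averaging of solutions. We divide a perturbation into many small parts and cut off the response to each part at a different scale. The scales are selected by Blackwell's balancing rule [3], which spreads the cutting errors evenly.

Section 2 contains preliminaries. In Section 3 we prove the extrapolation theorem and describe the set of parameters at which global regularity holds. Section 4 applies these results to (1.1), its mixed coderivative, and its exact Lipschitzian bounds. It also contains a Meyers theorem for nonmonotone elliptic inclusions and examples showing why the assumptions are needed.

All spaces are real Banach spaces. The letter $C$ denotes constants that may change from line to line.

## 2. Definitions and Preliminaries

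Reference points are translated to the origin. A mapping $S\colon A\rightrightarrows Y$ with $0\in S(0)$ is *Lipschitz-like* around the origin with modulus $\ell$ if, for some $\delta>0$, whenever $a$, $a'$ and $y\in S(a)$ have norms at most $\delta$, there is $y'\in S(a')$ with

$$\|y'-y\|\le\ell\|a'-a\|.$$

The infimum of such $\ell$ is $\operatorname{lip}S(0,0)$. If $\delta=\infty$ is admissible, $S$ is *Lipschitz continuous*, and the infimum of its global moduli is $\operatorname{Lip}S$. Each bound equals $\infty$ when the corresponding property fails.

The *mixed coderivative* $D_M^*S(0,0)(y^*)$ consists of all $a^*$ for which there are $\varepsilon_k\downarrow0$, $(a_k,y_k)\to(0,0)$ in $\operatorname{gph}S$, $a_k^*\to a^*$ weakly$^*$, and $y_k^*\to y^*$ in norm, such that

$$\limsup_{\operatorname{gph}S\ni(a,y)\to(a_k,y_k)}\frac{\langle a_k^*,a-a_k\rangle-\langle y_k^*,y-y_k\rangle}{\|a-a_k\|+\|y-y_k\|}\le\varepsilon_k. \tag{2.1}$$

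We refer to [2] for interpolation theory. For a Banach couple $U=(U_0,U_1)$ put $\Sigma U:=U_0+U_1$ and $\Delta U:=U_0\cap U_1$. The norm $\|\cdot\|_i$ is taken to be $\infty$ outside $U_i$. Let

$$K(t,h):=\inf_{h=h_0+h_1}\big(\|h_0\|_0+t\|h_1\|_1\big),\qquad J(t,h):=\max\{\|h\|_0,t\|h\|_1\}.$$

The function $K(t,h)$ is nondecreasing in $t$, and $K(t,h)/t$ is nonincreasing. For $0<\theta<1$ and $1\le q\le\infty$ the space $U_{\theta,q}$ is defined by the norm

$$\|h\|_{\theta,q}:=\big\|(k_j(h))_{j\in\mathbb Z}\big\|_{\ell^q},\qquad k_j(h):=2^{-j\theta}K(2^j,h).$$

These spaces increase with $q$. They lie in the closed subspace $U^\circ\subset\Sigma U$ of all $h$ such that $K(t,h)\to0$ as $t\to0$ and $K(t,h)/t\to0$ as $t\to\infty$. By the *fundamental lemma* [2, Lemma 3.3.2], each $r\in U^\circ$ has a decomposition, convergent in $\Sigma U$, of the form

$$r=\sum_{i\in\mathbb Z}r_i,\qquad J(2^i,r_i)\le4K(2^i,r). \tag{2.2}$$

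Products of couples carry the sum norms at the endpoints. The following notion is due to Pisier [14] in the case of subspaces.

**DEFINITION 2.1.** A closed set $M\subset\Sigma U$ is *$K$-closed* with constant $c\ge1$ if for all $u,u''\in M$ and $t>0$ there is $\tilde u\in M$ such that

$$\|\tilde u-u\|_0+t\|u''-\tilde u\|_1\le cK(t,u''-u).$$

**PROPOSITION 2.2.** *The following sets, their translates, and their finite products are $K$-closed:*

(a) *The space $\Sigma U$.*

(b) *The set $\{u\in\Sigma U\mid u(\omega)\in\Gamma(\omega)\text{ a.e.}\}$, where $U_0,U_1$ are weighted Lebesgue spaces of Banach-valued functions on a $\sigma$-finite measure space and the sets $\Gamma(\omega)$ are closed.*

(c) *The range of a retraction $R$ of $\Sigma U$ that is Lipschitz continuous for both $\|\cdot\|_0$ and $\|\cdot\|_1$.*

*Proof.* Take a nearly optimal decomposition $h:=u''-u=h_0+h_1$. In (a) let $\tilde u:=u+h_0$, and in (c) let $\tilde u:=R(u+h_0)$. The range of $R$ is closed because $R$ is continuous on $\Sigma U$.

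In (b) put $E:=\{|h_0|\ge|h_1|\}$ and $\tilde u:=u+h1_E$. Then $|h|\le2|h_0|$ on $E$ and $|h|\le2|h_1|$ off $E$. Closedness follows by passing to a.e. convergent subsequences. The assertions on translates and products are immediate. □

Case (b) covers graphs of pointwise fields, convex or not. Case (c) covers the graph of any field whose resolvent $P=(I+Q)^{-1}$ is everywhere defined and Lipschitz continuous in both norms: take $R(y,z):=(P(y+z),\,y+z-P(y+z))$.

The next lemma removes the extreme scales from a difference $u''-u$ without leaving $M$.

**LEMMA 2.3.** *Let $M$ be $K$-closed, $u,u''\in M$, $h:=u''-u$, and $0<a\le b$. With $C=c(c+2)$ there are $u',\tilde u\in M$ such that*

$$\begin{aligned}\|u'-u\|_0+b\|u''-\tilde u\|_1&\le CK(b,h),\\ \|\tilde u-u'\|_0+a\|u'-u\|_1&\le CK(a,h).\end{aligned} \tag{2.3}$$

*Proof.* Choose $\tilde u$ by Definition 2.1 with $t=b$. Then

$$K(a,\tilde u-u)\le K(a,h)+c(a/b)K(b,h)\le(1+c)K(a,h).$$

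Applying the definition to the pair $(\tilde u,u)$ with $t=a$ gives $u'\in M$ with

$$\|u'-\tilde u\|_0+a\|u-u'\|_1\le c(1+c)K(a,h).$$

The triangle inequality yields (2.3). □

Take $u=0\in M$ and let $a\to0$, $b\to\infty$. This shows that *$M\cap\Delta U$ is dense in $M^\circ:=M\cap U^\circ$ for the norm of $\Sigma U$*.

Fix $\theta$ and $0<\gamma\le\min\{\theta,1-\theta\}$. If $a=2^{-l}$ and $b=2^l$, we call $u'$ an *$l$-truncation* of $u''$ at $u$. With $B_l:=k_l(h)+k_{-l}(h)$, inequalities (2.3) give

$$2^{-\theta l}\|u'-u\|_0+2^{-(1-\theta)l}\|u'-u\|_1\le CB_l, \tag{2.4}$$

$$\begin{aligned}k_j(u''-u')&\le CB_l\,2^{-\gamma(l-|j|)}&&\text{for }|j|\le l,\\ k_j(u'-u)&\le CB_l\,2^{-\gamma(|j|-l)}&&\text{for }|j|\ge l.\end{aligned} \tag{2.5}$$

Our standing hypothesis for two couples $U$ and $V$ is the following.

**(H)** The set $M\subset\Sigma U$ contains $0$ and is $K$-closed with constant $c$. The mapping $\Phi\colon M\to\Sigma V$ satisfies $\Phi(0)=0$ and, for some $L>0$,

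$$\|\Phi(u')-\Phi(u)\|_i\le L\|u'-u\|_i,\qquad u,u'\in M,\quad i=0,1.$$

Inserting the intermediate point of Definition 2.1, we get

$$K(t,\Phi(u')-\Phi(u))\le cLK(t,u'-u). \tag{2.6}$$

Thus $\Phi$ is continuous for the sum norms, and it is Lipschitz continuous from $M_{\theta,q}:=M\cap U_{\theta,q}$ into $V_{\theta,q}$.

We call $\Phi$ *$(\theta,q)$-regular with modulus $\kappa$ and radius $\delta\in(0,\infty]$* if for all $u\in M_{\theta,q}$ and $r\in V_{\theta,q}$ with $\|u\|_{\theta,q}+\kappa\|r\|_{\theta,q}\le\delta$ there is $u'\in M$ such that

$$\Phi(u')=\Phi(u)+r,\qquad\|u'-u\|_{\theta,q}\le\kappa\|r\|_{\theta,q}.$$

Regularity with some finite radius is the usual metric regularity around the origin, that is, the Lipschitz-like property of the inverse. For $\delta=\infty$ we speak of *global* regularity.

## 3. Extrapolation of Metric Regularity

We first show that a perturbation concentrated on finitely many scales can be corrected, up to half of its size, by using only slightly more scales. Comparing norms on finite windows is a familiar device in the linear theory; see, e.g., [19]. For integers $l\ge0$ define norms on $\Delta U$ and $\Delta V$ by

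$$|h|_l:=\max\big\{\|h\|_{\theta,q},\ 2^{-\theta l}\|h\|_0,\ 2^{-(1-\theta)l}\|h\|_1\big\}.$$

They are nonincreasing in $l$ and satisfy

$$k_j(h)\le2^{-\gamma(|j|-l)_+}|h|_l. \tag{3.1}$$

**LEMMA 3.1.** *Assume* (H) *with $L=1$, and let $\Phi$ be $(\theta,q)$-regular with modulus $\kappa\ge1$ and radius $\delta$. There are a constant $C_1=C_1(c,\gamma)\ge1$ and an integer $N=N(c,\gamma,\kappa)\in[2/\gamma,C_1\kappa]$ with the following property. Let $u\in M^\circ$, $r\in\Delta V$, and $l\ge0$. If $\delta<\infty$, suppose that $\|u\|_{\theta,q}+C_1\kappa|r|_l\le\delta$. Then there is $u^+\in M^\circ$ with*

$$|u^+-u|_{l+N}\le C_1\kappa|r|_l,\qquad|\Phi(u)+r-\Phi(u^+)|_{l+N}\le\tfrac12|r|_l.$$

*Proof.* The constants in this proof depend only on $c$ and $\gamma$, and $N$ is chosen at the end. Let $r\ne0$, $T:=4N^3$, and $\rho:=|r|_l/T$. We construct $u_0=u,u_1,\dots,u_T\in M^\circ$ with

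$$|u_n-u_{n-1}|_{l+N}\le C_1\kappa\rho. \tag{3.2}$$

*Step 1: correcting one part of $r$.* Given $u_{n-1}$, there is $u''\in M$ such that $h:=u''-u_{n-1}$ and $g:=\Phi(u_{n-1})+r/T-\Phi(u'')$ satisfy

$$\big\|(k_j(h))_{|j|\le l+N}\big\|_{\ell^q}\le2\kappa\rho,\qquad\max_{|j|\le l+N}k_j(g)\le2^{-\gamma(l+2N)}\rho. \tag{3.3}$$

Indeed, if $\delta<\infty$, the previous instances of (3.2) allow us to apply regularity at $u_{n-1}$, and then $g=0$. If $\delta=\infty$, apply regularity at a point of $M\cap\Delta U$ sufficiently close to $u_{n-1}$ in $\Sigma U$, and use (2.6).

Define $a=a^{(n)}\in\mathbb R_+^N$ by

$$a_m:=k_{l+m}(h)+k_{-l-m}(h)+2^{-\gamma m}\rho,\qquad m=1,\dots,N.$$

Then $\|a\|_q\le B/T$, where $B:=C\kappa|r|_l$. For an index $m=m_n$ to be selected in Step 2, let $u_n$ be an $(l+m)$-truncation of $u''$ at $u_{n-1}$. Estimates (2.4), (2.5), and (3.3) give (3.2) for a suitable $C_1$.

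Consider the error $e_n:=\Phi(u_{n-1})+r/T-\Phi(u_n)$. By (H) and (2.4),

$$2^{-\theta(l+m)}\|e_n\|_0+2^{-(1-\theta)(l+m)}\|e_n\|_1\le Ca_m. \tag{3.4}$$

Moreover,

$$k_j(e_n)\le Ca_m\,2^{-\gamma\,||j|-l-m|},\qquad j\in\mathbb Z. \tag{3.5}$$

For $|j|\ge l+m$ this follows from (3.4). For $|j|\le l+m$ write $e_n=g+\Phi(u'')-\Phi(u_n)$ and use (3.3), (2.6), and (2.5).

*Step 2: selecting the scales.* Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors of $\mathbb R^N$. The vectors

$$\xi_m:=a_m\mathbf e_m-a/N,\qquad m=1,\dots,N,$$

have sum zero and Euclidean norms at most $2B/T$. Starting from $\zeta_0:=0$, we can therefore choose $m_n$ with $\langle\zeta_{n-1},\xi_{m_n}\rangle\le0$ and put $\zeta_n:=\zeta_{n-1}+\xi_{m_n}$. Then $\|\zeta_T\|_2^2\le4B^2/T$, whence

$$\|\zeta_T\|_q\le\sqrt N\,\|\zeta_T\|_2\le B/N.$$

The accumulated load

$$\lambda:=\sum_{n=1}^Ta^{(n)}_{m_n}\mathbf e_{m_n}=\zeta_T+\frac1N\sum_{n=1}^Ta^{(n)}$$

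thus satisfies $\|\lambda\|_q\le2B/N$.

*Step 3: summing the errors.* Put $u^+:=u_T$ and $e:=\sum_ne_n=\Phi(u)+r-\Phi(u^+)$. By (3.5) and Young's convolution inequality, $\|e\|_{\theta,q}\le C\|\lambda\|_q$. By (3.4), the other two terms in $|e|_{l+N}$ are at most

$$C\sum_m2^{-\gamma(N-m)}\lambda_m\le C\|\lambda\|_q.$$

Hence $|e|_{l+N}\le C_2\kappa|r|_l/N$. It remains to take $N:=\lceil\max\{2C_2\kappa,2/\gamma\}\rceil$ and to enlarge $C_1$ if necessary. □

For $0<\alpha<\beta<1$ introduce the Calderón-type sums

$$\mathcal K_{\alpha,\beta}r(j):=\sum_{i\in\mathbb Z}w(j-i)K(2^i,r),\qquad w(n):=\min\{2^{\alpha n},2^{\beta n}\}.$$

Finiteness of $\mathcal K_{\alpha,\beta}r(0)$ implies $r\in V^\circ$. For $\alpha<\eta<\beta$ and every $\tilde q$, Young's inequality gives

$$\big\|(2^{-j\eta}\mathcal K_{\alpha,\beta}r(j))_j\big\|_{\ell^{\tilde q}}\le C\Big(\frac1{\eta-\alpha}+\frac1{\beta-\eta}\Big)\|r\|_{\eta,\tilde q} \tag{3.6}$$

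with an absolute constant $C$. We can now prove the main result.

**THEOREM 3.2.** *Assume* (H), *and let $\Phi$ be $(\theta,q)$-regular with modulus $\kappa\ge1/L$ and radius $\delta$. There are $C=C(c,\gamma)$ and $\varepsilon\in[1/(CL\kappa),\gamma/2]$ such that the following holds with $\alpha:=\theta-\varepsilon$ and $\beta:=\theta+\varepsilon$.*

*Let $u\in M^\circ$ and $r\in\Sigma V$ with $\mathcal K_{\alpha,\beta}r(0)<\infty$. If $\delta<\infty$, suppose also that*

$$\|u\|_{\theta,q}+CL\kappa^2\|r\|_{\theta,q}\le\delta.$$

*Then there is $u'\in M^\circ$ with $\Phi(u')=\Phi(u)+r$ and*

$$K(2^j,u'-u)\le C\kappa\,\mathcal K_{\alpha,\beta}r(j)\quad\text{for all }j\in\mathbb Z. \tag{3.7}$$

*In particular, this one solution satisfies*

$$\|u'-u\|_{\eta,\tilde q}\le CL\kappa^2\|r\|_{\eta,\tilde q}\quad\text{whenever }|\eta-\theta|\le\varepsilon/2,\ 1\le\tilde q\le\infty. \tag{3.8}$$

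*Proof.* Replacing $\Phi$ by $\Phi/L$, assume $L=1$. Take $N$ from Lemma 3.1 and put $\varepsilon:=1/N$.

*Step 1: perturbations at one scale.* Let $r\in\Delta V$, and note that $|r|_0\le CJ(1,r)$. If $\delta<\infty$, suppose that $\|u\|_{\theta,q}+2C_1\kappa|r|_0\le\delta$. Apply the lemma repeatedly, with $l=0,N,2N,\dots$, as in the Lyusternik–Graves iteration. Starting from $u_0=u$ and $r_0=r$, we obtain $u_n$ and $r_n$ such that $\Phi(u_n)+r_n=\Phi(u)+r$ and

$$|r_n|_{nN}\le2^{-n}|r|_0,\qquad|u_{n+1}-u_n|_{(n+1)N}\le C_1\kappa2^{-n}|r|_0.$$

The points $u_n$ converge in $\Sigma U$ to some $u'\in M^\circ$ with $\Phi(u')=\Phi(u)+r$. Since $\gamma N\ge2$, (3.1) yields

$$k_j(u'-u)\le C_1\kappa|r|_0\sum_{n\ge0}2^{-n-2(|j|/N-n-1)_+}\le C\kappa\,2^{-|j|/N}J(1,r).$$

Now multiply the norms $\|\cdot\|_1$ of both couples by $2^i$. This preserves $c$, $L$, and $\kappa$, and it multiplies $\delta$ and the $(\theta,q)$-norms by $2^{i\theta}$. Hence for every $i\in\mathbb Z$ there is a solution with

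$$K(2^j,u'-u)\le C\kappa\,w(j-i)J(2^i,r),\qquad j\in\mathbb Z. \tag{3.9}$$

For finite $\delta$ this requires $\|u\|_{\theta,q}+C\kappa2^{-i\theta}J(2^i,r)\le\delta$.

*Step 2: general perturbations.* Decompose $r$ by (2.2). Correct the terms $r_i$ successively, in the order $i=0,1,-1,2,\dots$, each time applying (3.9) at the point just obtained. The increments $h_i$ satisfy

$$K(2^j,h_i)\le C\kappa\,w(j-i)K(2^i,r).$$

By (3.6), their partial sums have $(\theta,q)$-norms at most $C\kappa^2\|r\|_{\theta,q}$. Also $2^{-i\theta}J(2^i,r_i)\le4\|r\|_{\theta,q}$. Thus every application of (3.9) is legitimate when $\delta<\infty$.

Since $\mathcal K_{\alpha,\beta}r(0)<\infty$, both $\sum h_i$ and $\sum r_i$ converge absolutely in the sum norms. The point $u':=u+\sum h_i$ lies in $M^\circ$, solves the equation by (2.6), and satisfies (3.7). Estimate (3.8) follows from (3.6). □

In the global case we can describe the set

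$$\Theta:=\{\theta\in(0,1)\mid\Phi\text{ is globally }(\theta,q)\text{-regular for some }q\}$$

more completely.

**THEOREM 3.3.** *Under* (H) *the following hold.*

(i) *The set $\Theta$ is open. For $\theta\in\Theta$ the mapping $\Phi$ is globally $(\theta,q)$-regular for every $q\in[1,\infty]$.*

(ii) *Let $0<\alpha<\beta<1$. If $[\alpha,\beta]\subset\Theta$, there is $C$ such that for all $u\in M^\circ$ and all $r$ with $\mathcal K_{\alpha,\beta}r(0)<\infty$ the equation $\Phi(u')=\Phi(u)+r$ has a solution in $M^\circ$ satisfying*

$$K(2^j,u'-u)\le C\,\mathcal K_{\alpha,\beta}r(j),\qquad j\in\mathbb Z.$$

*Conversely, this property implies $(\alpha,\beta)\subset\Theta$.*

(iii) *If $\Phi$ is injective on $M_{\theta,q}$ for one $\theta\in\Theta$ and one $q$, then it is injective on $M_{\eta,\tilde q}$ for all $\tilde q$ and all $\eta$ in the same connected component of $\Theta$.*

*Proof.* Assertion (i) follows from Theorem 3.2, and the converse in (ii) from (3.6).

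Let $[\alpha,\beta]\subset\Theta$. By (3.9) and compactness, there are $C$ and $0<\varepsilon\le\min\{\alpha,1-\beta\}$ with the following property. For every $\theta\in[\alpha,\beta]$, $i\in\mathbb Z$, $u\in M^\circ$, and $r\in\Delta V$ there is a solution $u''$ of $\Phi(u'')=\Phi(u)+r$ with

$$K(2^j,u''-u)\le C2^{\theta(j-i)-\varepsilon|j-i|}J(2^i,r).$$

Apply Lemma 2.3 with $a=2^{i-D}$ and $b=2^{i+D}$, where $D$ is a positive integer. Put

$$e_-:=\Phi(\tilde u)-\Phi(u'),\qquad e_+:=\Phi(u'')-\Phi(\tilde u),\qquad P_\pm:=2^{\pm\theta D-\varepsilon D}J(2^i,r).$$

Then $\|e_-\|_0\le CP_-$ and $\|e_+\|_1\le CP_+/b$. We also have

$$P_-\le J(2^i,r)\le P_+,\qquad P_+/b\le2^{-i}J(2^i,r)\le P_-/a.$$

Hence the residual $e_-+e_+=r-(\Phi(u')-\Phi(u))$ has norm at most $CP_+$ in $V_0$ and at most $CP_-/a$ in $V_1$. It follows that $J(2^{i\pm D},e_\pm)\le CP_\pm$, with $C$ independent of $D$. Fix $D$ so large that

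$$J(2^{i\pm D},e_\pm)\le\tfrac18\,2^{\pm\theta D}J(2^i,r). \tag{3.10}$$

By (2.3) we also have $J(2^i,u'-u)\le C2^DJ(2^i,r)$.

Choose $\theta_n\in[\alpha,\beta]$, $n\in\mathbb Z$, with $|\theta_n-\theta_{n-1}|\le1/D$, equal to $\alpha$ for large positive $n$ and to $\beta$ for large negative $n$. Define weights by $W_0=1$ and $W_{n+1}=2^{-\theta_nD}W_n$. Then $W_n$ is comparable to $1/w(nD)$.

Assign to a residual $r$ placed at level $n$ the *mass* $W_nJ(2^{nD},r)$, and correct it by the above construction with $i=nD$ and $\theta=\theta_n$. This leaves two residuals, at levels $n+1$ and $n-1$. By (3.10), their masses are at most $1/8$ and $1/4$ of the original mass. Since $\min\{1,2^{j-nD}\}w(nD)\le w(j)$, the increment satisfies

$$K(2^j,u'-u)\le Cw(j)\,W_nJ(2^{nD},r).$$

Start with one residual at level $0$ and correct the finitely many residuals of each generation successively. The total mass decreases geometrically, so the points converge to a solution with $K(2^j,u'-u)\le Cw(j)J(1,r)$. Rescaling and summing as in the proof of Theorem 3.2 gives (ii).

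For (iii) we use Widman's hole-filling argument [20]. If $\theta\in\Theta$ and $\Phi$ is injective on $M_{\theta,1}$, then

$$\|u'-u\|_{\theta,1}\le\kappa\|\Phi(u')-\Phi(u)\|_{\theta,1}\quad\text{on }M_{\theta,1},$$

where $\kappa$ is a modulus of global $(\theta,1)$-regularity. Let $u,u''\in M\cap\Delta U$ and $h:=u''-u$. Apply this inequality to an $l$-truncation $u'$ of $u''$ at $u$. By (2.5) and (2.6), there is $B=B(c,\gamma,L,\kappa)\ge2$ such that

$$\sigma_l:=\sum_{|j|\le l}k_j(h)\le\kappa\sum_{|j|\le l}k_j(\Phi(u'')-\Phi(u))+B\big(k_l(h)+k_{-l}(h)\big).$$

By density, this holds for all $u,u''\in M^\circ$.

If $\Phi(u'')=\Phi(u)$, we get $\sigma_l\ge\frac B{B-1}\sigma_{l-1}$ for $l\ge1$. On the other hand, $h\in U_{\eta,\infty}$ implies $\sigma_l\le C(2l+1)2^{l|\eta-\theta|}$. Thus $\Phi$ is injective on $M_{\eta,\infty}$ whenever $2^{|\eta-\theta|}<B/(B-1)$. By Theorem 3.2, $B$ can be chosen uniformly on compact subintervals of $\Theta$. Finitely many repetitions prove (iii). □

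**EXAMPLE 3.4.** Let $U=V$ be the couple of sequence spaces with norms $\sup_{n\ge0}|h_n|$ and $\sup_{n\ge0}2^{-n}|h_n|$. Within a factor $2$, the $(\theta,\infty)$-norm equals $\sup_n2^{-n\theta}|h_n|$. Put $\Phi(h)_n:=h_n-2^{-1/2}h_{n+1}$. On $U_{\theta,\infty}$ this operator is similar to

$$g\mapsto(g_n-2^{\theta-1/2}g_{n+1})_n\quad\text{on }\ell^\infty.$$

For $\theta<1/2$ it is invertible, with inverse of norm comparable to $(1/2-\theta)^{-1}$. For $\theta=1/2$ it is not surjective. For $\theta>1/2$ it is surjective but not injective. Hence the order $1/(L\kappa)$ in Theorem 3.2 is optimal, and Theorem 3.3(iii) does not extend across components.

## 4. Stability of Variational Systems

Let $X,Y,Z$ be Banach couples, and let $A:=X\times Z$ be the couple of parameters $a=(x,v)$. We assume the following.

**(V)** The base $f\colon\Sigma X\times\Sigma Y\to\Sigma Z$ is Lipschitz continuous in both endpoint norms, $\operatorname{gph}Q$ is $K$-closed, $f(0,0)=0$, and $0\in Q(0,0)$.

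Since the reference solution has been translated to the origin, only deviations from it need to belong to the spaces considered. Denote by $S_{\theta,q}\colon A_{\theta,q}\rightrightarrows Y_{\theta,q}$ the solution map (1.2) in the indicated spaces. For a functional $a^*$ on $A_{\theta,q}$ put

$$\|a^*\|^*_{\eta,\tilde q}:=\sup\{\langle a^*,r\rangle\mid r\in A_{\theta,q},\ \|r\|_{\eta,\tilde q}\le1\},$$

and similarly for functionals on $Y_{\theta,q}$.

**THEOREM 4.1.** *Assume* (V).

(i) *If $S_{\theta,q}$ is Lipschitz-like around the origin, there are $\varepsilon,\delta,\ell>0$ with the following property. Whenever $a$, $a'$ and $y\in S(a)$ have $(\theta,q)$-norms at most $\delta$, there is $y'\in S(a')$ with*

$$\|y'-y\|_{\eta,\tilde q}\le\ell\|a'-a\|_{\eta,\tilde q}\quad\text{for all }|\eta-\theta|\le\varepsilon,\ 1\le\tilde q\le\infty. \tag{4.1}$$

*For these indices, $S_{\eta,\tilde q}$ is Lipschitz-like around the origin provided that the $(\eta,\tilde q)$-spaces embed continuously into the $(\theta,q)$-spaces. If $S_{\theta,q}$ has a single-valued localization, that localization satisfies* (4.1) *near the origin.*

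(ii) *In the situation of* (i), *and for the same indices,*

$$a^*\in D_M^*S_{\theta,q}(0,0)(y^*)\ \Longrightarrow\ \|a^*\|^*_{\eta,\tilde q}\le\ell\|y^*\|^*_{\eta,\tilde q}.$$

(iii) *The set of $\theta$ for which $S_{\theta,q}$ is Lipschitz continuous is open and independent of $q$. On each of its components, either all the maps $S_{\theta,q}$ are single-valued or none is.*

*Proof.* Put

$$M:=\operatorname{gph}Q,\qquad\Phi(x,y,z):=(x,\,f(x,y)+z). \tag{4.2}$$

Then (H) holds. The correspondence $(x,v,y)\mapsto(x,y,v-f(x,y))$ maps $\operatorname{gph}S_{\theta,q}$ onto $M_{\theta,q}$. It is bi-Lipschitz by (2.6) applied to $f$. Consequently, $S_{\theta,q}$ is Lipschitz-like, Lipschitz continuous, or at most single-valued exactly when $\Phi$ is regular with some radius, globally regular, or injective on $M_{\theta,q}$, respectively. Theorems 3.2 and 3.3 give (i) and (iii).

For (ii), take sequences as in (2.1) and $r\in A_{\theta,q}$ with $\|r\|_{\eta,\tilde q}\le1$. For large $k$ and small $t>0$, apply (4.1) with $(a,y)=(a_k,y_k)$ and $a'=a_k+tr$. Insert the resulting points into (2.1) and let $t\downarrow0$. Since the same points satisfy (4.1) for both pairs of indices,

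$$\langle a_k^*,r\rangle\le\ell\|y^*\|^*_{\eta,\tilde q}+\big(\ell\|y_k^*-y^*\|+(1+\ell)\varepsilon_k\big)\|r\|_{\theta,q}.$$

Passing to the limit in $k$ proves (ii). □

Thus the coderivative criterion [13, Theorem 3.3] needs to be checked in only one Asplund member of the scale to obtain all the estimates (4.1), including those in non-Asplund members.

We turn to exact bounds. Let $1\le p_0<p_1<\infty$. Suppose that $X,Y,Z$ are couples $(L^{p_0},L^{p_1})$ of Banach-valued functions on one $\sigma$-finite measure space, and that $\operatorname{gph}Q$ is given by closed pointwise constraints as in Proposition 2.2(b). The $(\theta,q)$-spaces are then the Lorentz spaces $L^{p,q}$ with $1/p=(1-\theta)/p_0+\theta/p_1$, and $L^{p,p}=L^p$; see [2, Section 5.2]. These identifications hold only up to equivalent norms, so exact bounds require a further argument. Write $S_p$ for the solution map in $L^p$ with the usual norms.

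**THEOREM 4.2.** *Assume* (V) *in the Lebesgue setting just described.*

(i) *The function $p\mapsto\operatorname{Lip}S_p$ is continuous from $(p_0,p_1)$ into $[0,\infty]$.*

(ii) *If the measure is finite, then for every $p\in(p_0,p_1)$,*

$$\limsup_{s\downarrow p}\,\operatorname{lip}S_s(0,0)\le\operatorname{lip}S_p(0,0).$$

*Proof.* We use (4.2) and the projection $\pi(x,y,z):=y$. Fix a compact interval $I\subset(p_0,p_1)$ and $\bar\ell<\infty$. The constants $C$ below depend on these and on the system, but not on the small number $\tau\in(0,1/2)$. By (2.6), $f$ and $\Phi$ are Lipschitz continuous in $L^p$ uniformly for $p\in I$.

We claim that there is $\varepsilon>0$ with the following property. Let $p,s\in I$ with $|p-s|\le\varepsilon$, and let $S_p$ have a global modulus $\ell\le\bar\ell$. Then for all $u\in M\cap L^s$ and $r\in L^s$ there is $u'\in M$ with

$$\begin{gathered}\|\pi(u'-u)\|_s\le(\ell+C\tau)\|r\|_s,\qquad\|u'-u\|_s\le C\|r\|_s,\\ \|\Phi(u)+r-\Phi(u')\|_s\le C\tau\|r\|_s.\end{gathered} \tag{4.3}$$

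For small $\tau$, iteration of (4.3) gives $\operatorname{Lip}S_s\le(\ell+C\tau)/(1-C\tau)$. Since $\varepsilon$ is uniform and $p$ and $s$ may be interchanged, the claim implies (i).

Put $\nu:=\operatorname{dist}(I,\{p_0,p_1\})$. Choose an integer $n\ge\tau^{-p_1}$ and a number $G\ge1/\tau$ with $G^{-\nu}\le\tau^{p_1}$. Let $H:=G^{4n}$. Take $\varepsilon$ so small that $H^{n\varepsilon}\le1+\tau$ and $\ell^{p/s}\le\ell+\tau$ for all admissible $p,s,\ell$. The functions $u1_{\{1/k\le|u|\le k\}}$ belong to $M$ and tend to $u$ in $L^s$, so we may assume that $u\in L^p\cap L^s$.

*Step 1: one block of magnitudes.* Suppose that the nonzero values of $|r|$ lie in $[\lambda,\Lambda]$, where $\Lambda=H^{n-1}\lambda$. Choose $u+h\in M$ with

$$\Phi(u+h)=\Phi(u)+r,\qquad\|\pi h\|_p\le\ell\|r\|_p,\qquad\|h\|_p\le C\|r\|_p.$$

For $i=1,\dots,n$ consider the numbers $a=\lambda G^{1-2i}$ and $b=\Lambda G^{2i-1}$. The corresponding $n$ sets $[a/G,aG)\cup[b/G,bG)$ are disjoint. Fix $i$ such that the part $h^{\rm band}$ of $h$ with magnitudes in this set satisfies $\|h^{\rm band}\|_p^p\le\|h\|_p^p/n$. Split the rest of $h$ into $h^{\rm low}$, $h^{\rm mid}$, $h^{\rm high}$, with magnitudes in $[0,a/G)$, $[aG,b/G)$, $[bG,\infty)$, respectively.

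Adding any collection of these four parts to $u$ gives a point of $M$. Put $e:=\Phi(u+h)-\Phi(u+h^{\rm mid})$. Adding the remaining parts one at a time, we can write $e=e^{\rm low}+e^{\rm band}+e^{\rm high}$ with

$$\|e^{\rm low}\|_{p_1}\le C\|h^{\rm low}\|_{p_1},\quad\|e^{\rm band}\|_p\le C\|h^{\rm band}\|_p,\quad\|e^{\rm high}\|_{p_0}\le C\|h^{\rm high}\|_{p_0}.$$

We also have

$$\|e\|_{p_j}\le\|r\|_{p_j}+C\|h^{\rm mid}\|_{p_j},\qquad j=0,1. \tag{4.4}$$

Define

$$\phi_p(t):=\max\{t^p,\ a^{p-p_0}t^{p_0},\ b^{p-p_1}t^{p_1}\}.$$

The nonzero magnitudes of $r$ and $h^{\rm mid}$ lie in $[aG,b/G]$. Hence (4.4) bounds the integral of $\phi_p(|e|)$ over $\{|e|\notin[a,b]\}$ by $CG^{-\nu}\|r\|_p^p$. Where $|e|\in[a,b]$, one of the three parts of $e$ has magnitude at least $|e|/3$, so

$$\phi_p(|e|)\le C\big(a^{p-p_1}|e^{\rm low}|^{p_1}+|e^{\rm band}|^p+b^{p-p_0}|e^{\rm high}|^{p_0}\big).$$

Integrating, we obtain

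$$\int\phi_p(|e|)\le C(G^{-\nu}+n^{-1})\|r\|_p^p\le C\tau^{p_1}\|r\|_p^p.$$

Since $b/a\le H^n$, the function $t^{s-p}$ varies on $[a,b]$ by a factor of at most $1+\tau$. Also $\phi_s\le\max\{a^{s-p},b^{s-p}\}\phi_p$. Therefore

$$\begin{gathered}\int\phi_s(|e|)\le C\tau^s\|r\|_s^s,\qquad\|h^{\rm mid}\|_s\le C\|r\|_s,\\ \|\pi h^{\rm mid}\|_s\le(\ell+C\tau)\|r\|_s.\end{gathered} \tag{4.5}$$

For the last estimate we have treated separately the set where $|\pi h^{\rm mid}|<a$, on which $|\pi h^{\rm mid}|\le\tau|h^{\rm mid}|$.

*Step 2: summing the blocks.* Let $r\in L^s$ be arbitrary. Divide the positive magnitudes into the intervals $[H^j,H^{j+1})$, $j\in\mathbb Z$. For some residue class of $j$ modulo $n$, the corresponding part of $r$ has norm at most $\tau\|r\|_s$. Discard this part and a further tail of norm at most $\tau\|r\|_s$. What remains is a finite sum of disjointly supported blocks $r_m$ as in Step 1, indexed in increasing order of magnitude.

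Correct these blocks successively. We obtain increments $h_m$, errors $e_m$, and numbers $a_m,b_m$ with $a_{m+1}\ge G^2b_m$. At each point of the measure space, if $m$ is the last index with $h_m\ne0$, then

$$\sum_{k<m}|h_k|\le a_m\le\tau|h_m|.$$

Consequently,

$$\Big\|\pi\sum_mh_m\Big\|_s\le\Big(\sum_m\|\pi h_m\|_s^s\Big)^{1/s}+\tau\Big(\sum_m\|h_m\|_s^s\Big)^{1/s},$$

and the same holds with $\pi$ omitted. Together with (4.5), this gives the first two estimates in (4.3).

The third estimate follows from (4.5) and the elementary inequality

$$\Big(\sum_mt_m\Big)^s\le C\max_m\phi_{s,m}(t_m),\qquad t_m\ge0,$$

where $\phi_{s,m}$ is formed with $a_m$ and $b_m$. To check it, denote the maximum by $R^s>0$. Then

$$t_m\le R\min\big\{1,\ (R/a_m)^{(s-p_0)/p_0},\ (b_m/R)^{(p_1-s)/p_1}\big\}.$$

The intervals $[a_m,b_m]$ are geometrically separated, so these bounds sum to at most $CR$. This proves the claim.

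For (ii), let $s>p$ and let $\ell$ be a local modulus of $S_p$. If $u$ and $r$ are small in $L^s$, so are all the blocks and all the base points occurring in the construction and its iteration. They are then small in $L^p$, because the measure is finite. Hence the same proof applies. □

As an application we obtain a theorem of Meyers type for an arbitrary closed constitutive relation. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $\Gamma(\omega)\subset\mathbb R^{n\times d}\times\mathbb R^{n\times d}$ be closed sets. Consider the system

$$-\operatorname{div}\sigma=g,\qquad(\nabla y(\omega)+e(\omega),\sigma(\omega))\in\Gamma(\omega)\ \text{a.e.},\qquad y|_{\partial\Omega}=0. \tag{4.6}$$

**COROLLARY 4.3.** *Suppose that the solution map $(e,g)\mapsto(y,\sigma)$ of* (4.6) *is Lipschitz-like from $L^2\times H^{-1}$ into $H_0^1\times L^2$ around a reference solution. Then, for all $s>2$ sufficiently close to $2$, the map of deviations from this solution is Lipschitz-like around the origin from $L^s\times W^{-1,s}$ into $W_0^{1,s}\times L^s$.*

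*Proof.* The Dirichlet Laplacian is an isomorphism from $W_0^{1,p}$ onto $W^{-1,p}$ for $1<p<\infty$. Hence these Sobolev couples are retracts of Lebesgue couples and interpolate in the same way. Take the endpoint exponents $3/2$ and $3$. After translation, put

$$M:=\{(y,\xi,\sigma)\mid(\xi,\sigma)\in\Gamma\text{ a.e.}\},\qquad\Phi(y,\xi,\sigma):=(\xi-\nabla y,\,-\operatorname{div}\sigma).$$

Proposition 2.2 gives (H), and the assumption means that $\Phi$ is $(1/2,2)$-regular with some radius. Apply (3.8), noting that the spaces with exponent $s>2$ embed into those with exponent $2$. □

For $d=2$ this gives Lipschitzian stability of $y$ in a Hölder norm. The relation $\Gamma$ need not be monotone or single-valued, and solutions need not be unique.

We conclude by showing that the remaining restrictions cannot be dropped.

**EXAMPLE 4.4.** (a) *$K$-closedness and canonical perturbations.* Let $g\in L^2(0,1)$ belong to no $L^s$ with $s>2$. On the closed line $M=\mathbb Rg\subset L^1$, the mapping $\Phi(xg):=x$ satisfies the Lipschitz estimates of (H) for the couples $(L^1,L^\infty)$ and $(\mathbb R,\mathbb R)$. It is regular in $L^2$ but in no $L^s$ with $s>2$, since $M\cap L^s=\{0\}$.

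Similarly, let $T$ be the Volterra integration operator. The base of the equation $0=T(y-xg)$, $x\in\mathbb R$, is Lipschitz continuous in every $L^p$. Its solution map $x\mapsto xg$ is Lipschitz continuous into $L^2$, but for $x\ne0$ and $s>2$ there is no solution in $L^s$. Thus the perturbation $v$ in (1.1) is needed.

(b) *The embedding condition in Theorem* 4.1(i). Let $E_n\subset(0,1)$ be disjoint intervals of lengths $\mu_n\to0$, and let $\bar y_n$ denote the mean of $y$ over $E_n$. The mapping

$$f(y):=y-\sum_n\big(\bar y_n-\mu_n^{-1/2}\big)_+1_{E_n}$$

is Lipschitz continuous with constant $2$ in every $L^p$. It equals the identity on the unit ball of $L^2$, so it is metrically regular there around the origin. The mean of $f(y)$ over $E_n$ never exceeds $\mu_n^{-1/2}$. Hence $f$ is not open at the points $\mu_n^{-1/2}1_{E_n}$, which tend to zero in $L^s$ for every $s<2$. Thus the estimates (4.1) extend to both sides of the original space, while the neighborhood on which they hold need not be a neighborhood for the weaker norms.
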